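# Sampling with Bounded-Variance Gradients under a Log-Sobolev Inequality Scales as $\kappa^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many noisy gradients are needed to draw one sample from a non-log-concave distribution? We study $L$-smooth targets with log-Sobolev constant $\alpha$, accessed through unbiased gradients of variance $\sigma^2$. In dimension at least $\kappa^3$, where $\kappa=L/\alpha$, every sampler needs $\Omega(\sqrt\kappa\,\sigma^2/(\alpha\delta))$ queries to reach total variation error $\delta$. This exceeds the known lower bound by a factor $\sqrt\kappa$. It holds for memoryless oracles when $\delta\lesssim\kappa^{-1/2}$, and for martingale noise at every accuracy below a constant. We also show that a clipped randomized midpoint method attains this rate, up to logarithms and an additive term of order $\delta^{-1/2}$ that is independent of $\sigma$. Together, these results determine the minimax complexity whenever the noise term dominates.

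## 1 Introduction

Stochastic gradient samplers are a standard tool in large-scale Bayesian learning (Welling and Teh, 2011). Their targets are often not log-concave, and sampling from a general smooth density is intractable. Much of the theory therefore assumes a log-Sobolev inequality (LSI), which allows several modes and still makes the Langevin diffusion mix (Raginsky et al., 2017; Vempala and Wibisono, 2019).

The basic noise model is an unbiased gradient with variance at most $\sigma^2$. Chen et al. (2026) showed that the optimal dependence on the total variation error $\delta$ in this model is $1/\delta$. Their lower bound uses Gaussian targets and has order $\sigma^2/(\alpha\delta)$, with no dependence on the smoothness $L$. It leaves open how noise interacts with nonconvexity:

> *What is the optimal cost of gradient noise when the target satisfies only smoothness and an LSI?*

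**Contributions.** We show that the answer is $\widetilde\Theta(\sqrt\kappa\,\sigma^2/(\alpha\delta))=\widetilde\Theta(\kappa^{3/2}\sigma^2/(L\delta))$, in the regimes specified in Section 4.

1. **A lower bound for all samplers.** We construct targets and oracles on which every adaptive randomized algorithm pays the extra factor $\sqrt\kappa$.
2. **A matching algorithm.** We give a sampler that needs only two noise moments and a Lipschitz gradient. Its noise term matches the lower bound and has no polynomial dependence on the dimension.

Sections 2–4 give the background, the model and the theorems. Sections 5 and 6 present the two constructions, and Section 7 lists what remains open. The appendices contain the proofs.

## 2 Related work

**Stochastic gradient Langevin dynamics** (SGLD) was analyzed for nonconvex potentials by Raginsky et al. (2017). Under an LSI and light-tailed noise, Das et al. (2023) obtained a complexity proportional to $\delta^{-2}$. For strongly log-concave targets, Paulin and Whalley (2026) bound the Wasserstein bias at step size $h$ by $O(h)$ with four noise moments, and by $O(\sqrt h)$ with two. A recent preprint (arXiv:2612.48437) gives KL bounds with four moments. Chen et al. (2026) achieve polylogarithmic dependence on $1/\delta$ under subexponential noise and $1/\delta$ under bounded variance. Theirs is the closest work to ours.

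**Randomized midpoint methods** were introduced by Shen and Lee (2019). Kandasamy and Nagaraj (2024) treat the midpoint error as centered noise. Altschuler and Chewi (2024) prove KL guarantees under an LSI by separating weak and strong local errors, and Xiong and Rao (2026) treat sub-Gaussian gradient noise for strongly log-concave targets. Our algorithm combines the midpoint rule with two standard devices: clipping (e.g., Gorbunov et al., 2020) and robust selection (Nemirovski and Yudin, 1983).

**Lower bounds** for log-concave sampling with exact queries appear in Chewi et al. (2024). Zhou and Suzuki (2026) study query complexity under strong log-concavity and under an LSI. For stochastic gradients, Chatterji et al. (2022) and Chen et al. (2026) use strongly log-concave instances. Our oracle hides information in rare, large responses, a device used by Arjevani et al. (2023) in optimization and by Chen et al. (2026) in sampling. The new ingredient is a family of targets on which each such response is worth a factor $\sqrt\kappa$ less to the sampler.

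## 3 Problem setup

We wish to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Assumption 3.1 (Smoothness).** The gradient $\nabla V$ is $L$-Lipschitz.

**Assumption 3.2 (LSI).** Every smooth, bounded, Lipschitz $u$ satisfies $\operatorname{Ent}_\pi(u^2)\le\frac2\alpha\int|\nabla u|^2d\pi$. We set $\kappa=L/\alpha\ge1$.

**Assumption 3.3 (Initialization).** The sampler can draw, at no cost, from a law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)\le\Delta$, where $\Delta\ge1$.

**Assumption 3.4 (Unbiasedness and bounded variance).** The oracle has private randomness and private memory, and it sees only the queries. For every query $x$ and every state of its memory, its response $G$ satisfies
$$\mathbb E G=\nabla V(x),\qquad \mathbb E|G-\nabla V(x)|^2\le\sigma^2.$$

This is the martingale noise model of stochastic approximation. An oracle is *memoryless* if each response is drawn afresh from a law that depends only on $x$. The oracle does not return function values.

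**Minimax complexity.** A sampler knows $(L,\alpha,\Delta,\sigma,d,\delta)$, makes at most $N$ adaptive randomized queries, and outputs a point $\hat x$. Let $N_\delta^\star$ be the least $N$ for which some sampler achieves $\mathrm{TV}(\operatorname{Law}(\hat x),\pi)\le\delta$ on every instance satisfying Assumptions 3.1–3.4. Define $N_\delta^{\rm iid}$ in the same way with memoryless oracles only, so that $N_\delta^{\rm iid}\le N_\delta^\star$.

**Table 1. Bounds for unbiased gradients of bounded variance.**

| Algorithm | Citation | Oracle | Complexity |
|---|---|---|---|
| Proximal sampler | Chen et al. (2026) | Memoryless | $\widetilde O(1/\delta)$, other parameters fixed |
| **Clipped midpoint** | **Theorem 4.2** | Martingale | $\widetilde O\big(\frac{\sqrt\kappa\sigma^2}{\alpha\delta}+\kappa^{5/4}\sqrt{(d+\Delta)/\delta}\big)$ |
| Any | Chen et al. (2026) | Memoryless | $\Omega\big(\frac{\sigma^2}{\alpha\delta}\big)$ |
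| **Any** | **Theorem 4.1** | Memoryless, $\delta\le\kappa^{-1/2}$ | $\Omega\big(\frac{\sqrt\kappa\sigma^2}{\alpha\delta}\big)$ |
| **Any** | **Theorem 4.1** | Martingale | $\Omega\big(\frac{\sqrt\kappa\sigma^2}{\alpha\delta}\big)$ |

## 4 Main results

**Theorem 4.1 (Lower bound for all samplers).** *There are universal $c,\delta_0,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, $d\ge\kappa^3$, $\sigma^2\ge L$ and $0<\delta\le\delta_0$,*
$$N_\delta^\star\ge c\,\frac{\sqrt\kappa\,\sigma^2}{\alpha\delta},\qquad N_\delta^{\rm iid}\ge c\,\frac{\sigma^2}{\alpha\delta^2}\log\big(1+\delta\sqrt\kappa\big).$$

**Theorem 4.2 (Upper bound).** *For $\kappa\ge1$, $d\ge1$, $\sigma^2\ge L$ and $0<\delta\le1/2$,*
$$N_\delta^\star\le\widetilde O\left(\frac{\sqrt\kappa\,\sigma^2}{\alpha\delta}+\kappa^{5/4}\sqrt{\frac{d+\Delta}{\delta}}\right),$$
*where $\widetilde O$ hides a factor $C\log^{3/2}(\Delta/\delta)\log(\kappa d\Delta\sigma^2/(L\delta))$.*

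**Tight complexity.** The first term dominates when $(d+\Delta)\delta\le\sqrt\kappa\,\sigma^4/L^2$. This holds for all small enough $\delta$, and for every $\delta$ once $\sigma^2\ge L\sqrt{d+\Delta}$. Under this condition and those of Theorem 4.1,
$$N_\delta^\star=\widetilde\Theta\left(\frac{\sqrt\kappa\,\sigma^2}{\alpha\delta}\right),$$
and the same holds for $N_\delta^{\rm iid}$ when $\delta\le\kappa^{-1/2}$.

**Warm starts do not help.** The hard instances have $\mathrm{KL}(\mu_0\|\pi)=O(\delta^2)$. The full cost is already needed to reduce the error by a constant factor.

## 5 The lower bound

### 5.1 From one hidden force to many

We begin with the intuition. Two Gaussians of variance $1/\alpha$ at total variation distance of order $\delta$ have gradients that differ by $g\asymp\delta\sqrt\alpha$. An oracle can report the difference as $g/p$ with probability $p\asymp g^2/\sigma^2$, and omit it otherwise. A sampler must see this event with probability of order $\delta$, which gives the known bound $N\gtrsim\delta/p$.

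Now suppose the target contains $n$ bits, each biased by $\delta/\sqrt n$ in an unknown direction. The total effect is again of order $\delta$. Learning one direction lets the sampler move the normalized signed sum of the bits by only $1/\sqrt n$. It therefore needs $\delta\sqrt n$ rare events in expectation.

We realize each bit as the sign of a double-well coordinate with barrier height $\log n$, so that $\kappa\asymp n$. The biasing force acts only on the barrier. At a typical point, $O(1)$ bits are on their barriers, so each can use a constant share of the variance.

A sampler could defeat this by placing every coordinate on its barrier. To prevent that, we hide the $n$ biased coordinates among $n^3$, and switch the bias off when too many coordinates are on their barriers.

### 5.2 The hard targets

Let $n$ exceed a large universal constant, and set $d=n^3$ and $a=\sqrt{\log n}$. Define
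$$U(t)=\begin{cases}a^2-t^2/2,&|t|\le a,\\ (|t|-2a)^2/2,&|t|\ge a,\end{cases}\qquad V_0(x)=\sum_{i=1}^dU(x_i).$$
Let $\rho\propto e^{-U}$ and $\pi_0=\rho^{\otimes d}$.

Fix a smooth, odd, nondecreasing $\varphi$ that equals $1$ on $[1,\infty)$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The switch is
$$\psi(x)=\chi\left(\frac{A(x)}{1200n^2}\right),\qquad A(x)=\sum_{i=1}^d\chi(x_i).$$
For $\theta\in\{-1,0,1\}^d$ with support $S$, and for $\gamma>0$, set
$$f_\theta(x)=\frac{\gamma}{\sqrt n}\,\psi(x)\sum_{i\in S}\theta_i\varphi(x_i),\qquad V_\theta=V_0-f_\theta,\qquad\pi_\theta\propto e^{-V_\theta}.$$
Call $\theta$ *admissible* if $n/2\le|S|\le2n$. Throughout, $\gamma\le\gamma_0$ for a small universal $\gamma_0\le1/4$.

**Lemma 5.1 (Smoothness, LSI and initialization).** *For admissible $\theta$, the gradient $\nabla V_\theta$ is $2$-Lipschitz, $\pi_\theta$ satisfies an LSI with $1/\alpha\le C_1n$ for a universal $C_1\ge1$, and $\mathrm{KL}(\pi_0\|\pi_\theta)\le\gamma^2$.*

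We detect the bias with the bounded statistic
$$T_\theta(x)=\sin\Big(n^{-1/2}\sum_{i\in S}\theta_i\operatorname{sign}(x_i)\Big).$$

**Lemma 5.2 (Size of the bias).** *For admissible $\theta$, we have $\int T_\theta\,d\pi_\theta\ge\gamma/128$.*

### 5.3 The hard oracles

Define the active set $I(x)=\{i:|x_i|<1\}$ when $\psi(x)>0$, and $I(x)=\emptyset$ otherwise. Then $|I(x)|\le2400n^2$ for every $x$. We have $\nabla f_\theta=\sum_{i\in S}(v_i+w_i)$, where
$$v_i=\frac\gamma{\sqrt n}\theta_i\psi(x)\varphi'(x_i)\mathbf e_i,\qquad w_i=\frac\gamma{\sqrt n}\theta_i\varphi(x_i)\nabla\psi(x).$$
The vector $v_i$ vanishes unless $i\in I(x)$.

We track a set $D\subseteq S$ of *disclosed* indices, initially empty. The oracle with memory uses the pool $Q=S\setminus D$. The memoryless oracle uses $Q=S$, and for it $D$ is only a tool of the analysis.

Fix $p\in(0,1/2]$. At a query $x$, put $k=|Q\cap I(x)|$ and $p_k=1-(1-p)^k$. Draw independent variables $\xi\sim\operatorname{Ber}(p_k)$ and $\xi_i\sim\operatorname{Ber}(p/n)$ for $i\in Q$. Return
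$$G=\nabla V_0(x)-\sum_{i\in S\setminus Q}(v_i+w_i)-\frac{\xi}{p_k}\sum_{i\in Q\cap I(x)}v_i-\frac np\sum_{i\in Q}\xi_iw_i,\tag{5.1}$$
omitting the term with $\xi$ if $k=0$. Then add to $D$ every $i$ with $\xi_i=1$. If $\xi=1$, also add all of $Q\cap I(x)$.

**Lemma 5.3 (Oracle variance).** *For admissible $\theta$, both oracles are unbiased and have variance at most $C_2\gamma^2/(np)$, for a universal $C_2$.*

We now make $\theta$ random. Its entries are independent, with $\mathbb P(\theta_i=1)=\mathbb P(\theta_i=-1)=1/(2n^2)$. Formula (5.1) defines the interaction for every $\theta$, admissible or not. Let $D_N$ be the disclosed set after $N$ queries.

**Lemma 5.4 (Number and value of disclosures).** *Let $\mu_0=\pi_0$. Every sampler satisfies*
$$\mathbb E\big[\mathbf 1\{\theta\text{ admissible}\}\,T_\theta(\hat x)\big]\le\frac{\mathbb E|D_N|}{\sqrt n}.$$
*Moreover, $\mathbb E|D_N|\le CpN$ for the oracle with memory, and $\mathbb E|D_N|\le e^{CpN}-1$ for the memoryless oracle.*

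The two estimates differ because a sampler can put disclosed coordinates on their barriers, and a memoryless oracle keeps spending variance on them. Taking $\gamma\asymp\delta$ and $p\asymp\delta^2/(n\sigma^2)$ gives Theorem 4.1 (Appendix A.1).

## 6 The upper bound

Rescale space so that $L=1$, and hence $\sigma\ge1$. Let $P_t$ be the semigroup of the diffusion $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,dB_t$. We write $\mathrm H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

### 6.1 A centered displacement has a second-order effect

**Lemma 6.1 (Smoothing).** *Let $0<s\le1$ and $x\in\mathbb R^d$, and let $\eta$ be a random vector with $|\eta|\le\sqrt s$. Then*
$$\mathrm H\big(\operatorname{Law}(x+\eta)P_s,\ \delta_xP_s\big)\le C\left(\frac{|\mathbb E\eta|}{\sqrt s}+\frac{\mathbb E|\eta|^2}{s}\right).$$

The lemma requires no third derivative of $V$. We use it to simulate one unit of time with $M$ steps and gradients clipped at order $M$. The steps shrink so that each displacement stays below the square root of the remaining time.

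Both the clipping bias and the variance then contribute Hellinger error of order $\sigma^2/M$. Squared Hellinger errors add over the $\widetilde O(\kappa)$ units needed for mixing, which produces the factor $\sqrt\kappa$.

### 6.2 The clipped midpoint sampler

For a large universal $C_0$, set
$$K=\Big\lceil\frac\kappa2\log\frac{8\Delta}{\delta^2}\Big\rceil,\qquad M=\Bigg\lceil C_0\Bigg(\frac{\sigma^2\sqrt K}\delta+\sqrt{\frac{(d+\Delta)\sqrt K}{\delta}}\Bigg)\Bigg\rceil,\qquad m=\Big\lceil3\log\frac{8KM}\delta\Big\rceil.\tag{6.1}$$
Let $\operatorname{clip}$ be the projection onto the centered ball of radius $M/6$.

**Algorithm 1.** Draw $x\sim\mu_0$, run $K$ blocks, and output $x$. A block performs the following step for $j=M-1,\dots,0$, with $h=(2j+1)/M^2$.

1. Query $m$ times at $x$. For each response, find the smallest closed ball centered there that contains more than half of the responses. Let $\hat g$ be a response with the smallest radius.
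2. With a fresh Brownian motion $B$, set $y_t=x-t\hat g+\sqrt2B_t$.
3. If $j=0$, set $x\leftarrow y_h$. Otherwise draw $\tau$ uniformly from $[0,h]$, obtain a response $G$ at $y_\tau$, and set $x\leftarrow y_h-h\operatorname{clip}(G-\hat g)$.

The steps in a block sum to one, and the time remaining after step $j$ is $(j/M)^2$. Only $B_\tau$ and $B_h$ need to be generated.

### 6.3 Comparison with the diffusion

Put $\ell=\sigma+2\sqrt{d/M}$. Call a step from $x$ *regular* if
$$|\nabla V(x)|\le12M,\qquad|\hat g-\nabla V(x)|\le9\sigma,\qquad\sup_{t\le h}|B_t|\le\ell,$$
where the last condition is dropped for $j=0$.

The *repaired sampler* follows Algorithm 1 on regular steps. On any other step it moves to $Z_h$, the diffusion started at $x$ and driven by $B$. It is used only in the analysis. Let $\bar X_0,\dots,\bar X_K$ be its states at the block boundaries.

**Lemma 6.2 (Accuracy of the repaired sampler).** *The law of $(\bar X_0,\dots,\bar X_K)$ is within total variation $\delta/8$ of the law of the diffusion at times $0,1,\dots,K$, started from $\mu_0$.*

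**Lemma 6.3 (Repairs are rare).** *With probability at least $1-\delta/2$, every step is regular.*

Theorem 4.2 follows from these lemmas and the mixing of the diffusion (Appendix A.2).

## 7 Conclusion

Under smoothness and an LSI, the optimal cost of bounded-variance gradient noise in high dimension is $\widetilde\Theta(\sqrt\kappa\,\sigma^2/(\alpha\delta))$. Narrow barriers let many small forces be hidden separately, and clipping prevents any larger loss.

For memoryless oracles, our bounds match only when $\delta\lesssim\kappa^{-1/2}$, and they concern a fixed query budget rather than an expected one. We have not determined the complexity for $d<\kappa^3$ or $\sigma^2<L$, and we do not claim that the second term in Theorem 4.2 is optimal. Finally, our hard targets are not log-concave, so they do not decide whether strongly log-concave targets also require the factor $\sqrt\kappa$.

## Appendix A. Proof of the main results

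Rescaling space preserves $\kappa$, $\sigma^2/L$, $\Delta$ and total variation, so we may fix $L$.

### A.1 Proof of Theorem 4.1

Take $L=2$, $n=\lfloor\kappa/(2C_1)\rfloor$, $\gamma=512\delta$ and $p=C_2\gamma^2/(n\sigma^2)$. For large $\kappa_0$ and small $\delta_0$, the integer $n$ is large, $\gamma\le\gamma_0$, and $p\le1/2$. If $d>n^3$, append independent standard Gaussian coordinates with exact gradients. By Lemmas 5.1 and 5.3, every admissible $\theta$ satisfies Assumptions 3.1–3.4 with $\mu_0=\pi_0$.

Suppose a sampler has error at most $\delta$ on all these instances. Since $|T_\theta|\le1$, Lemma 5.2 gives
$$\mathbb E[T_\theta(\hat x)\mid\theta]\ge\gamma/128-2\delta=2\delta$$
for every admissible $\theta$. The size $|S|$ has mean $n$ and variance at most $n$, so $\theta$ is admissible with probability at least $1-4/n\ge1/2$. Lemma 5.4 now gives $\mathbb E|D_N|\ge\delta\sqrt n$.

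It follows that $N\ge\delta\sqrt n/(Cp)$ for the oracle with memory, and $N\ge\log(1+\delta\sqrt n)/(Cp)$ for the memoryless oracle. Since $n\asymp\kappa$ and $1/p\asymp\sigma^2/(\alpha\delta^2)$, these are the two claimed bounds. ∎

### A.2 Proof of Theorem 4.2

Take $L=1$. The LSI gives $\mathrm{KL}(\mu_0P_K\|\pi)\le e^{-2K/\kappa}\Delta\le\delta^2/8$. By Pinsker's inequality, $\mathrm{TV}(\mu_0P_K,\pi)\le\delta/4$.

Run Algorithm 1 and the repaired sampler with the same randomness. They agree if every step is regular. By Lemmas 6.2 and 6.3, the output has error at most $\delta/2+\delta/8+\delta/4<\delta$. The number of queries is at most $KM(m+1)$, and (6.1) gives the stated bound. ∎

## Appendix B. Preliminary facts

**Functional inequalities.** We use the following facts from Bakry et al. (2014, Chapter 5).

- An LSI tensorizes with the same constant.
- An LSI implies $\operatorname{Var}_\pi(u)\le\alpha^{-1}\int|\nabla u|^2d\pi$, and makes KL decay as $e^{-2\alpha t}$ along the diffusion.
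- The entropy inequality states that $\int Wu^2d\pi\le\operatorname{Ent}_\pi(u^2)+(\int u^2d\pi)\log\int e^Wd\pi$.
- Rothaus's lemma states that $\operatorname{Ent}_\pi(u^2)\le\operatorname{Ent}_\pi((u-b)^2)+2\int(u-b)^2d\pi$ for every real $b$.

For a positive even density $\rho$ on $\mathbb R$ with tail $\bar\rho(t)=\int_t^\infty\rho$, Bobkov and Götze (1999) give an LSI with
$$\frac1\alpha\le C\sup_{t>0}\ \bar\rho(t)\log\frac1{\bar\rho(t)}\int_0^t\frac{dz}{\rho(z)}.\tag{B.1}$$

**Semigroup estimates.** Let $V$ be smooth with $\|\nabla^2V\|\le1$, and let $0<t\le1$. Write $J_{r,t}$ for the Jacobian of the diffusion flow from time $r$ to time $t$, so that $\|J_{r,t}\|\le e$. For bounded continuous $u$, the Bismut–Elworthy–Li formula (Elworthy and Li, 1994) reads
$$\langle\omega,\nabla P_tu(x)\rangle=\frac1{\sqrt2\,t}\,\mathbb E\Big[u(Z_t)\int_0^t\langle J_{0,r}\omega,dB_r\rangle\Big].$$
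The Hölder and Burkholder inequalities then give
$$|\nabla P_tu|\le Ct^{-1/2}\big(P_t|u|^{4/3}\big)^{3/4}.\tag{B.2}$$
The Harnack inequality of Wang (1997), with exponent $3/2$, gives
$$\big(P_t|u|^{4/3}(y)\big)^{3/2}\le e^{C|x-y|^2/t}\,P_tu^2(x).\tag{B.3}$$

**Divergences.** The distance $\mathrm H$ is a metric and $\mathrm H^2$ is jointly convex. Also $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le\mathrm{KL}\le\chi^2$. For any event $E$,
$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\nu)+\log2}{\log(1/\nu(E))}.\tag{B.4}$$

**Two standard tail bounds.** For Brownian motion in $\mathbb R^d$, and for $1$-Lipschitz $\nabla V$,
$$\mathbb P\Big(\sup_{t\le h}|B_t|>z\Big)\le2^{d/2}e^{-z^2/(4h)},\qquad\pi(|\nabla V|>z)\le2^{d/2}e^{-z^2/4}.\tag{B.5}$$
The first is Doob's inequality for $e^{|B_t|^2/(4h)}$. For the second, smoothness gives $V(x-b)\le V(x)-\langle\nabla V(x),b\rangle+|b|^2/2$. Hence $\int e^{\langle\nabla V,b\rangle}d\pi\le e^{|b|^2/2}$. Averaging over $b\sim\mathcal N(0,\frac12\mathrm{Id})$ yields $\int e^{|\nabla V|^2/4}d\pi\le2^{d/2}$, and Markov's inequality applies.

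## Appendix C. Proofs for the lower bound

### C.1 Estimates for the construction

**The double well.** The derivative $U'$ is continuous and $1$-Lipschitz. For $a\ge2$, we have $\sqrt{2\pi}\le\int e^{-U}\le7$. Therefore
$$\rho([-2,2])\le\frac{4e^2}{\sqrt{2\pi}\,n}\le\frac{12}n.\tag{C.1}$$
Next, $\int_0^{2a}e^U\le\sqrt{\pi/2}\,e^{a^2}+ae^{a^2/2}\le Cn$. For $t=2a+z$ with $z\ge0$, Gaussian tail estimates give
$$\bar\rho(t)\asymp\frac{e^{-z^2/2}}{1+z},\qquad\log\frac1{\bar\rho(t)}\le C(1+z)^2,\qquad\int_{2a}^t\frac1\rho\le\frac{Ce^{z^2/2}}{1+z}.$$
Since $\bar\rho\log(1/\bar\rho)\le1$, the supremum in (B.1) is at most $Cn$. By tensorization, $\pi_0$ satisfies an LSI with $1/\alpha\le\Lambda:=Cn$.

**The switch.** By (C.1), $\int A\,d\pi_0\le12n^2$. Markov's inequality gives $\pi_0(\psi<1)\le1/100$.

The cutoff $\chi$ is nonnegative with bounded second derivative, so $\chi'^2\le C\chi$. Thus $|\nabla A|^2\le CA$ and $\|\nabla^2A\|\le C$. The derivatives of $\psi$ vanish when $A>2400n^2$. Consequently,
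$$|\nabla\psi|\le\frac Cn,\qquad\|\nabla^2\psi\|\le\frac C{n^2},\qquad|v_i|^2\le\frac{C\gamma^2}n,\qquad|w_i|^2\le\frac{C\gamma^2}{n^3}.\tag{C.2}$$

**The density ratio.** The function $\psi$ depends only on the absolute values of the coordinates. Given these, the signs are independent and uniform under $\pi_0$. For admissible $\theta$ and real $\lambda$, it follows that
$$\int f_\theta\,d\pi_0=0,\qquad\int e^{\lambda f_\theta}d\pi_0\le e^{\lambda^2\gamma^2}.$$
Write $d\pi_\theta/d\pi_0=e^{\bar f}$, where $\bar f=f_\theta-\log\int e^{f_\theta}d\pi_0$. The subtracted constant lies in $[0,\gamma^2]$, so
$$\mathrm{KL}(\pi_0\|\pi_\theta)\le\gamma^2,\qquad\int e^{2\bar f}d\pi_0\le2,\qquad\int e^{-\bar f}d\pi_0\le2.\tag{C.3}$$

### C.2 Proof of Lemma 5.1

The initialization bound is in (C.3). The product rule and (C.2) give
$$\|\nabla^2f_\theta\|\le\frac{C\gamma}{\sqrt n}\Big(1+\frac{\sqrt n}n+\frac n{n^2}\Big)\le1,$$
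which proves smoothness.

For the LSI, we use a perturbation argument in the style of Aida and Shigekawa (1994). Let $W_0(x)=1+\#\{i\in S:|x_i|<1\}$. The vectors $v_i$ are orthogonal, so (C.1) and (C.2) give
$$|\nabla\bar f|^2\le\frac{C\gamma^2}nW_0,\qquad\int e^{W_0}d\pi_0\le e\,(1+24/n)^{2n}\le e^{49}.$$

Fix a smooth, bounded, Lipschitz $u$. Choose $b$ so that $\tilde u=(u-b)e^{\bar f/2}$ has mean zero under $\pi_0$, and put $\mathcal E=\int|\nabla\tilde u|^2d\pi_0<\infty$. The Poincaré inequality and the LSI for $\pi_0$ give
$$\int\tilde u^2d\pi_0\le\Lambda\mathcal E,\qquad\operatorname{Ent}_{\pi_0}(\tilde u^2)\le2\Lambda\mathcal E.$$
By the entropy inequality and (C.3),
$$\int W\tilde u^2d\pi_0\le51\Lambda\mathcal E\qquad\text{for }W\in\{W_0,-\bar f\}.$$
Differentiating $\tilde u$ and using $\Lambda=Cn$, we obtain
$$\mathcal E\le2\int|\nabla u|^2d\pi_\theta+\frac12\int|\nabla\bar f|^2\tilde u^2d\pi_0\le2\int|\nabla u|^2d\pi_\theta+C\gamma^2\mathcal E.$$
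For small $\gamma_0$, this gives $\mathcal E\le4\int|\nabla u|^2d\pi_\theta$. Moreover,
$$\operatorname{Ent}_{\pi_\theta}((u-b)^2)=\operatorname{Ent}_{\pi_0}(\tilde u^2)-\int\bar f\,\tilde u^2d\pi_0\le53\Lambda\mathcal E.$$
Rothaus's lemma now yields $\operatorname{Ent}_{\pi_\theta}(u^2)\le55\Lambda\mathcal E\le220\Lambda\int|\nabla u|^2d\pi_\theta$. ∎

### C.3 Proof of Lemma 5.2

Under $\pi_\theta$, condition on the absolute values of all coordinates. The signs $\theta_i\operatorname{sign}(x_i)$, $i\in S$, are then independent with means
$$t_i=\tanh\big(\gamma n^{-1/2}\psi(x)\varphi(|x_i|)\big)\in[0,\gamma/\sqrt n].$$
The conditional mean of $T_\theta$ is the imaginary part of
$$\prod_{i\in S}\big(\cos n^{-1/2}+\mathrm i\,t_i\sin n^{-1/2}\big).$$
This product has modulus at least $(1-\frac1{2n})^{2n}\ge1/4$. Its argument $\beta=\sum_i\arctan(t_i\tan n^{-1/2})$ satisfies
$$\frac1{2\sqrt n}\sum_{i\in S}t_i\le\beta\le4\gamma\le1.$$
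Since $\sin\beta\ge\beta/2$, the conditional mean is at least $\sum_it_i/(16\sqrt n)$.

On the event $E_i=\{\psi=1,\ |x_i|\ge1\}$, we have $t_i\ge\gamma/(2\sqrt n)$. Also $\pi_0(E_i^c)\le1/100+12/n\le1/8$. Cauchy–Schwarz and (C.3) give $\pi_\theta(E_i^c)\le1/2$. Therefore
$$\int T_\theta\,d\pi_\theta\ge\frac1{16\sqrt n}\cdot\frac n2\cdot\frac12\cdot\frac\gamma{2\sqrt n}=\frac\gamma{128}.\qquad∎$$

### C.4 Proof of Lemma 5.3

Taking expectations in (5.1) gives $\nabla V_\theta(x)$. For $k\ge1$,
$$\frac{1-p_k}{p_k}=\frac1{(1-p)^{-k}-1}\le\frac1{kp}.$$
The Bernoulli variables are independent and the $v_i$ are orthogonal. By (C.2), the variance is at most
$$\frac1{kp}\cdot\frac{Ck\gamma^2}n+2n\cdot\frac np\cdot\frac{C\gamma^2}{n^3}\le\frac{C_2\gamma^2}{np},$$
where the first term is absent if $k=0$. ∎

### C.5 Proof of Lemma 5.4

Condition on the sampler's internal randomness, including its draws from $\pi_0$. These are independent of $\theta$. After each query, we show the sampler the bit $\xi$, the set $\{i:\xi_i=1\}$, the updated set $D$, and the entries $(\theta_i)_{i\in D}$. For either oracle, the response (5.1) is a function of the query and the record of these observations.

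**The posterior.** Consider the likelihood of one observation at query $x$, as a function of the entries that remain undisclosed after it. It is proportional to $\prod_{i\notin D}\lambda_i^{|\theta_i|}$, where $0^0=1$ and
$$\lambda_i=\Big(1-\frac pn\Big)\times\begin{cases}1,&i\notin I(x),\\1-p,&i\in I(x),\ \xi=0,\\0,&i\in I(x),\ \xi=1.\end{cases}$$
Indeed, a nonzero undisclosed entry must have had $\xi_i=0$. The event $\xi=0$ has probability $(1-p)^k$. If $\xi=1$, no undisclosed entry in $I(x)$ is nonzero, so the observation determines $k$ and hence $p_k$.

Every $\lambda_i$ lies in $[0,1]$. By Bayes' rule and induction, the undisclosed entries are therefore independent and symmetric given the record, and each is nonzero with probability at most $n^{-2}$.

**The value of the output.** Condition on the final record and on $S$. This fixes $\hat x$ and determines whether $\theta$ is admissible. The undisclosed signs remain independent and uniform. Thus $T_\theta(\hat x)=\sin(b+Y)$, where $b$ is fixed, $|b|\le|D_N|/\sqrt n$, and $Y$ is symmetric. Its conditional mean is $\sin b\cdot\mathbb E\cos Y\le|b|$. This proves the first claim.

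**The number of disclosures.** Condition on the record before a query $x$, and let $k'=|(S\setminus D)\cap I(x)|$. By the form of the posterior, $k'$ is stochastically dominated by $\operatorname{Bin}(2400n^2,n^{-2})$. Its first two moments are therefore bounded by a universal constant. Also $\mathbb E|S\setminus D|\le n$. Since $p_k\le pk$, the expected number of new disclosures is at most
$$p\,\mathbb E[kk']+p.$$
For the oracle with memory, $k=k'$, so this is at most $Cp$. For the memoryless oracle, $k\le k'+|D|$, so it is at most $Cp(1+|D|)$. Iterating gives $\mathbb E|D_N|\le CpN$ and $1+\mathbb E|D_N|\le(1+Cp)^N$, respectively. ∎

## Appendix D. Proofs for the upper bound

### D.1 Proof of Lemma 6.1

First let $V$ be smooth. The flow Jacobian satisfies $J_{0,t}=\mathrm{Id}-\int_0^tJ_{r,t}\nabla^2V(Z_r)dr$. For $g\in C_b^1$, we have $\nabla P_tg=\mathbb E[J_{0,t}^{\mathsf T}\nabla g(Z_t)]$. The Markov property then gives
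$$\nabla P_tg=P_t\nabla g-\int_0^tP_r\big(\nabla^2V\,\nabla P_{t-r}g\big)dr.$$
Let $u$ be bounded and continuous, and take $t=s/2$ and $g=P_{s/2}u$. For a unit vector $\omega$,
$$\langle\omega,\nabla P_su\rangle=P_{s/2}\langle\omega,\nabla P_{s/2}u\rangle-\int_0^{s/2}P_r\langle\nabla^2V\omega,\nabla P_{s-r}u\rangle\,dr.$$
Each expression on the right has the form $P_r\phi$ with $0<r\le s/2$. By (B.2), it satisfies $|\phi|^{4/3}\le Cs^{-2/3}P_{s-r}|u|^{4/3}$. A second application of (B.2) gives
$$|\nabla P_r\phi|\le C(rs)^{-1/2}\big(P_s|u|^{4/3}\big)^{3/4}.$$
The singularity at $r=0$ is integrable, so we may differentiate under the integral. Since $s\le1$, this yields
$$\|\nabla^2P_su\|\le Cs^{-1}\big(P_s|u|^{4/3}\big)^{3/4}.$$
By (B.3), the last factor is at most $C\sqrt{P_su^2(x)}$ throughout the ball of radius $\sqrt s$ around $x$. Taylor's formula and (B.2) now give
$$|\mathbb EP_su(x+\eta)-P_su(x)|\le C\Big(\frac{|\mathbb E\eta|}{\sqrt s}+\frac{\mathbb E|\eta|^2}s\Big)\sqrt{P_su^2(x)}.\tag{D.1}$$

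For general $V$, apply (D.1) to its mollifications. Their gradients converge uniformly, so their semigroups converge pointwise on bounded continuous functions, and (D.1) passes to the limit. By duality in $L^2(\delta_xP_s)$, it bounds the square root of the $\chi^2$ divergence between the two laws, and hence their Hellinger distance. ∎

### D.2 Proof of Lemma 6.2

We have $h\le2/M$, $1\le\sigma\le\ell$, and $\ell\le3M/C_0$.

**A step with $j\ge1$.** Put $s=(j/M)^2$, so that $h\le3\sqrt s/M$. Condition on the whole past, on the $m$ responses defining $\hat g$, and on the Brownian path of the step. This fixes $Z_h$ and determines whether the step is regular. Let $\eta$ be the new state minus $Z_h$. On an irregular step, $\eta=0$.

On a regular step, Grönwall's inequality gives, for $t\le h$,
$$|Z_t-x|\le e^h(12Mh+\sqrt2\,\ell)\le C\ell.$$
Hence $|\nabla V(Z_t)-\hat g|\le C\ell$, and integrating gives $|Z_t-y_t|\le Ch\ell$. For large $C_0$, it follows that
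$$\max\{|\nabla V(Z_t)-\hat g|,\ |\nabla V(y_t)-\hat g|\}\le C\ell\le M/12.\tag{D.2}$$
The displacement is
$$\eta=\int_0^h(\nabla V(Z_t)-\hat g)\,dt-h\operatorname{clip}(G-\hat g).$$
Thus $|\eta|\le hM/4\le\sqrt s$.

Write $G=\nabla V(y_\tau)+\zeta$. Given also $\tau$, the noise $\zeta$ is centered with variance at most $\sigma^2$. By (D.2), clipping changes $G-\hat g$ by at most
$$(|\zeta|-M/12)_+\le3|\zeta|^2/M.$$
Averaging over $\zeta$ and the uniform time $\tau$ gives
$$|\mathbb E\eta|\le\int_0^h|Z_t-y_t|\,dt+\frac{3h\sigma^2}M\le\frac{Ch\ell^2}M,\qquad\mathbb E|\eta|^2\le Ch^2\ell^2.$$
Lemma 6.1 and $h/\sqrt s\le3/M$ now imply
$$\mathrm H\big(\operatorname{Law}(Z_h+\eta)P_s,\ \delta_{Z_h}P_s\big)\le C\ell^2/M^2.\tag{D.3}$$

**The step with $j=0$.** Here $h=M^{-2}$. Condition on the past and on $\hat g$. If the step is regular, then $\mathbb E|Z_t-x|^2\le C(h^2M^2+hd)\le C\ell^2$ for $t\le h$. Girsanov's theorem gives
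$$\mathrm H^2(\operatorname{Law}(Z_h),\operatorname{Law}(y_h))\le\frac14\int_0^h\mathbb E|\nabla V(Z_t)-\hat g|^2dt\le\frac{C\ell^2}{M^2}.\tag{D.4}$$
An irregular step has no error.

**One block.** Condition on the whole past at the start of a block, with state $x$. Let $\nu_j$ be the law obtained by running the repaired sampler until time $(j/M)^2$ remains, and then running the diffusion for that time. Thus $\nu_M=\delta_xP_1$, and $\nu_0$ is the law at the end of the block.

By joint convexity, (D.3) bounds $\mathrm H(\nu_{j+1},\nu_j)$ for $j\ge1$, and (D.4) bounds $\mathrm H^2(\nu_1,\nu_0)$. The triangle inequality and (6.1) give, for large $C_0$,
$$\mathrm H(\nu_0,\delta_xP_1)\le\frac{C\ell^2}M\le C\Big(\frac{\sigma^2}M+\frac d{M^2}\Big)\le\varepsilon:=\frac\delta{8\sqrt K}.$$

**All blocks.** By convexity, the same bound holds for the law of $\bar X_{k+1}$ given only $\bar X_0,\dots,\bar X_k$. Each conditional Hellinger affinity is therefore at least $1-\varepsilon^2/2$. Integrating out the coordinates from last to first shows that the two joint laws have affinity at least $(1-\varepsilon^2/2)^K\ge1-K\varepsilon^2/2$. Their total variation distance is at most $\sqrt K\varepsilon=\delta/8$. ∎

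### D.3 Proof of Lemma 6.3

By (6.1), $M\ge C_0\sqrt K/\delta$ and $M^2\ge C_0^2(d+\Delta)/\delta$. We bound four failure events for the repaired sampler.

1. **Some $\hat g$ has error above $9\sigma$.** Given the past, a response has error above $3\sigma$ with probability at most $1/9$. At least half of the $m$ responses do so with probability at most $2^m9^{-m/2}$. Otherwise, the selected ball has radius at most $6\sigma$ and contains a response with error at most $3\sigma$, so $\hat g$ has error at most $9\sigma$. The total failure probability is at most $KM(2/3)^m\le\delta/8$.

2. **The Brownian path of some step exceeds $\ell$.** We have $\ell^2/(4h)\ge M/8+d/2$. By (B.5), the probability is at most $KMe^{-M/8}\le M^3e^{-M/8}$.

3. **The concatenated Brownian path of some block exceeds $M$.** By (B.5), the probability is at most $K2^{d/2}e^{-M^2/4}\le e^{-M^2/8}$.

4. **Some block starts with $|\nabla V(\bar X_k)|>M$.** For the stationary diffusion, (B.5) bounds the corresponding probability by $e^{-M^2/8}$. The diffusion path started from $\mu_0$ has KL divergence at most $\Delta$ from the stationary path. By (B.4) and Lemma 6.2, the probability is at most $16\Delta/M^2+\delta/8$.

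For large $C_0$, these probabilities sum to at most $\delta/2$.

Suppose none of the four events occurs. Only the condition $|\nabla V(x)|\le12M$ remains to be checked. Index the states of a block chronologically as $x_0,x_1,\dots$, with steps $h_0,h_1,\dots$, and suppose the first $r$ steps are regular. The drift used at step $i<r$ has norm at most
$$|\nabla V(x_i)|+9\sigma+M/6\le2M+|x_i-x_0|.$$
Therefore
$$|x_r-x_0|\le(2+\sqrt2)M+\sum_{i<r}h_i|x_i-x_0|.$$
The discrete Grönwall inequality gives $|x_r-x_0|\le(2+\sqrt2)eM\le11M$. Hence $|\nabla V(x_r)|\le12M$, and the next step is regular. Induction completes the proof. ∎
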